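\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}

\title{Gradient Based Clustering Can Take\\ Doubly Exponential Time, Even in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient based clustering replaces the centroid update of Lloyd's algorithm by one gradient step. It is known to converge from every initialization, but no bound was known on how long its clusters keep changing. We show that for the $K$-means cost this time is doubly exponential in the worst case. We construct $N$ unweighted points in the plane on which the method stays at a constant distance from its limit for $2^{2^{\Omega(N)}}$ iterations. This holds for every admissible step-size and an open set of initializations. With weights, the same lower bound on the time holds with high probability under $K$-means++ seeding. Lloyd's algorithm, in contrast, stops within $K^N$ iterations on every input. Conversely, we prove that the clusters of gradient $K$-means always become constant, and do so within $2^{2^{\mathrm{poly}(B)}}$ iterations on inputs of $B$ bits. For the Huber loss, they can change forever.
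\end{abstract}

\section{Introduction}

Lloyd's algorithm \cite{lloyd} partitions $N$ points into $K$ clusters by repeatedly assigning each point to its nearest center and moving each center to the mean of its cluster. For losses other than Bregman divergences, the best center of a cluster usually has no closed form. Armacki, Bajovic, Jakovetic and Kar \cite{abjk} therefore proposed to move each center by a single gradient step of fixed size. They proved that, for a broad class of losses, the centers converge to a fixed point from any initialization. For the $K$-means cost they regard this as the same guarantee as that of Lloyd's algorithm, and their experiments show little or no loss in the number of iterations.

The guarantee for Lloyd's algorithm is quantitative, however. It never returns to a partition, so it stops within $K^N$ iterations. The state of the gradient method is continuous, and the theorem of \cite{abjk} gives no rate. It is natural to ask whether that theorem can be improved to a comparable bound.

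In this paper we show that it cannot, and we determine the order of the best possible bound. Our main result (Theorem~\ref{thm:lower}) is a set of $N$ unweighted points in the plane on which gradient $K$-means needs $2^{2^{\Omega(N)}}$ iterations. One dataset serves for all step-sizes covered by \cite{abjk}. The cause is that, under a common step-size, centers of different cluster mass approach their centroids at slightly different rates. We use this difference to store the length of one pause of the algorithm and to make the next pause twice as long, and we repeat the doubling exponentially often. Our second result (Theorem~\ref{thm:upper}) is that the clusters of gradient $K$-means always become constant, after at most doubly exponentially many iterations. Even finiteness does not follow from \cite[Lemma~4]{abjk}, which places the late clusterings in a set that may have several elements. Indeed, we show that it fails for the Huber loss.

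The closest earlier results concern Lloyd's algorithm. It takes at most $N^{O(Kd)}$ iterations in $\R^d$ \cite{inaba} and has polynomial smoothed complexity \cite{amr}. Arthur and Vassilvitskii \cite{av} gave a lower bound of $2^{\Omega(\sqrt N)}$, which Vattani \cite{vattani} improved to $2^{\Omega(N)}$ in the plane. Gradient based clustering has been extended to distributed data in \cite{dgc,dgc2}, with asymptotic guarantees. Rates of order $1/t$ are known for measures of stationarity, both for a gradient variant of Lloyd's algorithm \cite{ding} and for Lloyd's algorithm itself \cite{fw}. These rates bound neither the distance to the limit nor the time of the last reassignment. We know of no previous bound on the latter for the method of \cite{abjk}.

Our construction uses three ideas from elsewhere. A chain of shrinking gadgets, each of which runs the next one twice, is the scheme of \cite{vattani}. A counter also underlies the exponential transients of continuous Hopfield networks in \cite{sima}. Our gadgets are different, as they must work in the plane for arbitrarily small steps. Waiting times that grow geometrically from one saddle point to the next give singly exponential lower bounds for gradient descent on specially designed smooth functions \cite{du,zuo}. Finally, our passage from a discrete path to the trajectory adapts an observation of Glass and Pasternack \cite{glass} on switching networks with equal decay rates.

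\textbf{Paper organization}. Section~\ref{sec:problem} recalls the method. Section~\ref{sec:construction} builds the datasets, and Section~\ref{sec:analysis} proves the lower bound. Section~\ref{sec:fixed} studies the method near its fixed points, which yields the upper bound and the Huber example. Section~\ref{sec:conclusion} lists open questions. A finite verification is deferred to the Appendix.

\textbf{Notation}. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. As in \cite{abjk}, $x_t(i)$ and $C_t(i)$ are the $i$-th center and cluster at iteration $t$. Constants hidden in $O(\cdot)$ are absolute. In particular, they do not depend on the parameters $n$, $M$, $\alpha$ and $t$ below.

\section{Problem formulation}\label{sec:problem}

Let $\D\subset\R^d$ be a finite set with positive weights $p_y$ of sum one. The $K$-means cost of centers $x$ and a partition $C$ is
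\[
J(x,C)=\frac12\sum_i\sum_{y\in C(i)}p_y\|x(i)-y\|^2 .
\]
Starting from $x_0$, \emph{gradient $K$-means} \cite{abjk} performs two steps in each iteration $t\ge0$.
\begin{enumerate}
\item \emph{Cluster reassignment}: $C_{t+1}$ assigns every point to a nearest center of $x_t$.
\item \emph{Center update}: for every $i$,
\begin{equation}\label{eq:update}
x_{t+1}(i)=x_t(i)-\alpha\sum_{y\in C_{t+1}(i)}p_y\,(x_t(i)-y).
\end{equation}
\end{enumerate}
For a general loss, $x_t(i)-y$ is replaced by the gradient of the loss. Theorem~1 of \cite{abjk} gives convergence of $x_t$ for $\alpha<2/L$, where $\nabla_xJ(\cdot,C)$ is $(1/L)$-co-coercive for every $C$. For the $K$-means cost $L=1$, so the admissible step-sizes are $\alpha\in(0,2)$.

\begin{definition}
The \emph{settling time} of a run is $T=\sup\{t\ge1: C_{t+1}\ne C_t\}$, with $T=0$ if the clustering never changes.
\end{definition}

\section{The proposed construction}\label{sec:construction}

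We first describe a discrete counter, and then realize it by points in the plane.

\subsection{A chain of switches}

Fix $n\ge2$, and put $\ell=2n+1$, $s_j=6^{-j}$ and $\epsilon=10^{-4}$. Let $u_0,u_2,\dots,u_{2n}$ alternate between $(1,0)$ and $(0,1)$, ending with $u_{2n}=(0,1)$. The counter has \emph{stages} $j=1,\dots,\ell$. Each stage is an ordered list of \emph{switches}, and each switch $y$ has a vector $v_y\in\R^2$ and a threshold $\theta_y$.
\begin{itemize}
\item An odd stage $j<\ell$ is a \emph{doubler}, with six switches. The first three have vector $s_j(2u_{j-1}+u_{j+1})$, and the last three have vector $s_j(2u_{j-1}-u_{j+1})$. The thresholds are $22.1,\ 33,\ 44.4,\ 39.6,\ 51,\ 61.9$.
\item An even stage $j$ is a \emph{relay}, with three switches. All have vector $s_j(1,0)$ if $u_j=(1,0)$, and $s_j(\epsilon,1)$ otherwise. The thresholds are $8.1,\ 12.1,\ 15.9+\bar w$, where $\bar w=2$ for $j<2n$ and $\bar w=1/3$ for $j=2n$.
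\item Stage $\ell$ is the \emph{timer}. Its two switches $y_1,y_2$ have vectors $s_\ell(1,1)$, $s_\ell(-1,1)$ and thresholds $10+6\epsilon$, $12-12\epsilon$.
\end{itemize}
A \emph{configuration} $\sigma$ declares each switch on ($\sigma_y=1$) or off ($\sigma_y=0$). Let $V_j$ be the sum of $\sigma_yv_y$ over stage $j$, and set $V_0=2u_0$, $V_{\ell+1}=0$. The \emph{field} of a switch $y$ of stage $j$ is
\begin{equation}\label{eq:field}
\varphi_y(\sigma)=s_j^{-2}\langle v_y,\,V_{j-1}+2V_j+V_{j+1}\rangle-\theta_y .
\end{equation}

A stage is at \emph{position} $p$ if exactly its first $p$ switches are on. A \emph{step} changes the position of one stage by one.

\begin{definition}\label{def:schedule}
An upward or downward \emph{sweep} of an odd stage moves it from one extreme position to the other. A sweep of the timer consists of its two steps. A sweep of a doubler $j$ consists of its six steps, with the following insertions.
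\begin{enumerate}
\item After the second step, relay $j+1$ moves $0\to1\to2$, stage $j+2$ sweeps upward, and the relay moves $2\to3$.
\item After the fifth step, relay $j+1$ moves $3\to2\to1$, stage $j+2$ sweeps downward, and the relay moves $1\to0$.
\end{enumerate}
The \emph{schedule} is the sequence of configurations in one upward sweep of stage $1$, starting from the configuration $\sigma^0$ with all switches off. The last configuration is regarded as its own successor.
\end{definition}

By induction, all stages after $j$ are at position $0$ before and after each sweep of $j$, so the schedule is well defined. It contains $2^n$ sweeps of the timer, alternately upward and downward. In each of them, we call the switch that moves second the \emph{awaited} switch.

The first lemma says that the fields point along the schedule, except that they leave the awaited switch undecided. It is proved in the Appendix.

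\begin{lemma}\label{lm:schedule}
Let $\sigma$ be on the schedule. Then $\varphi_y(\sigma)\ge1/20$ if $y$ is on in the successor of $\sigma$, and $\varphi_y(\sigma)\le-1/20$ if it is off. The only exception is that the awaited switch has field $0$ in the two configurations from which the timer steps during a sweep. Moreover, $\varphi_{y_1}(\sigma)-\varphi_{y_2}(\sigma)\ge1.99$.
\end{lemma}

\subsection{The dataset}

There are $K=\ell+1$ centers, indexed by $0,\dots,\ell$. A switch of stage $j$ will be a data point of mass one, contested by centers $j-1$ and $j$. Each center will also own an \emph{anchor}, a set of points of total mass $M$. Here $M\ge M_0$ is an integer, and $M_0$ is a sufficiently large absolute constant. The weights $p_y$ are the masses divided by the total mass $W=MK+9n+2$.

Within stage $j$, the first coordinates of the vectors $v_y$ have a common absolute value $\Delta_j\in[\epsilon s_j,2s_j]$. Let $\chi_y\in\{\pm1\}$ be the sign of that coordinate. Put $a_0=0$, $a_j=a_{j-1}+(2\Delta_j,0)$ and $R=\mathrm{diag}(1,-1)$. The \emph{nominal location} $\hat y$ of a switch of stage $j$ is given by either of the equivalent equations
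\begin{equation}\label{eq:nominal}
\hat y-a_{j-1}=\chi_yR^{j-1}v_y,\qquad a_j-\hat y=\chi_yR^{j}v_y .
\end{equation}
It lies on the bisector of $a_{j-1}$ and $a_j$. The actual point is
\[
y=a_j+(1+\tau_y/M)(\hat y-a_j),
\]
where $\tau_y=O(1)$ is chosen below.

Configurations correspond to clusterings as follows. Anchor $i$ belongs to cluster $i$. If $\chi_y=1$, the switch $y$ belongs to cluster $j-1$ when on and to cluster $j$ when off. If $\chi_y=-1$, the roles are reversed. Let $S_i(\sigma)$ be the sum of $\hat y-a_i$ over the switches in cluster $i$. Then $\|S_i(\sigma)\|\le14s_i$. By \eqref{eq:nominal}, whatever the sign $\chi_y$,
\begin{equation}\label{eq:turnon}
\text{turning $y$ on adds $R^{j-1}v_y$ to $S_{j-1}$ and $R^jv_y$ to $S_j$.}
\end{equation}

We use the coordinates $\xi_i=M(x(i)-a_i)$ and the region $\Omega=\{x:\|\xi_i\|<20s_i\text{ for all }i\}$. For a switch $y$ of stage $j$, define
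\[
h_y(x)=\frac{M\chi_y}{2s_j^2}\Big(\|y-x(j)\|^2-\|y-x(j-1)\|^2\Big).
\]
Between its two centers, $y$ strictly prefers to be on if $h_y>0$, and off if $h_y<0$. Expanding the squares gives
\begin{equation}\label{eq:expand}
h_y(x)=b_y+\Lambda_y(\xi)+E_y(\xi),
\end{equation}
where
\begin{align*}
b_y&=2\chi_y\tau_y\Delta_j^2/s_j^2,\qquad
\Lambda_y(\xi)=s_j^{-2}\langle v_y,\,R^{j-1}\xi_{j-1}+R^j\xi_j\rangle,\\
E_y(\xi)&=\frac{\chi_y}{s_j^2}\Big(\langle y-\hat y,\,\xi_{j-1}-\xi_j\rangle+\frac{\|\xi_j\|^2-\|\xi_{j-1}\|^2}{2M}\Big).
\end{align*}
On $\Omega$ we have
\begin{equation}\label{eq:error}
E_y=O(1/M),\qquad \|\nabla_\xi E_y\|=O\big(1/(Ms_j)\big).
\end{equation}
The dataset is now fixed in three steps.

\emph{Thresholds.} By \eqref{eq:field} and \eqref{eq:turnon}, the difference $\varphi_y(\sigma)-\Lambda_y(S(\sigma))$ is independent of $\sigma$, and it is $O(1)$. Choose $\tau_y$ so that
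\begin{equation}\label{eq:match}
b_y+\Lambda_y(S(\sigma))=\varphi_y(\sigma)\quad\text{for all }\sigma .
\end{equation}
Switches of one stage with the same vector have different thresholds, so all switches are distinct points.

\emph{Two exact ties.} Suppose for the moment that anchor $i$ has mean $a_i$. The centroids of $\sigma$ then have coordinates
\begin{equation}\label{eq:centroid}
\xi_i=S_i(\sigma)+O(s_i/M).
\end{equation}
For $k=1,2$, consider a configuration with the timer at position $1$ and the last relay at position $k$. In it $\varphi_{y_k}=0$, both timer points lie in cluster $\ell-1$, and cluster $\ell$ has centroid $a_\ell$. Let $c_k$ be the centroid of cluster $\ell-1$. By \eqref{eq:expand}--\eqref{eq:centroid}, the value of $h_{y_k}$ at $(x(\ell-1),x(\ell))=(c_k,a_\ell)$ is $O(1/M)$. With $c_k$ held fixed, this value is affine in $\tau_{y_k}$, with slope of absolute value $\langle\hat y_k-a_\ell,c_k-a_\ell\rangle/s_\ell^2=2+O(1/M)$. We can therefore change each $\tau_{y_k}$ by $O(1/M)$ so that
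\begin{equation}\label{eq:tie}
\|y_k-c_k\|=\|y_k-a_\ell\|,\qquad k=1,2 .
\end{equation}
This moves $y_1+y_2$ by $O(s_\ell/M^2)$. We move the mean of anchor $\ell-1$ by $-1/M$ times this displacement, so that $c_1,c_2$ remain the true centroids. We keep the old values of $b_{y_k}$ and absorb their change into $E_{y_k}$. Then \eqref{eq:expand}--\eqref{eq:centroid} still hold. Since $v_{y_1}\perp v_{y_2}$, we also have
\begin{equation}\label{eq:orth}
\langle y_1-a_\ell,\,y_2-a_\ell\rangle=0 .
\end{equation}

\emph{Anchors.} Anchor $i$ may be any finite set of total mass $M$ that has the prescribed mean and lies within distance $\epsilon s_i/100$ of $a_i$.

All data lie in the unit disc. The switches and the anchor means are rational, with $O(n+\log M)$ bits each.

\section{Convergence analysis}\label{sec:analysis}

The lower bound reads as follows. Recall that $K$-means++ \cite{kpp} draws the first center with probabilities $p_y$, and each further center with probabilities proportional to $p_y$ times the squared distance from $y$ to the centers already drawn.

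\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every $n\ge2$, with $K=2n+2$.
\begin{enumerate}
\item[(a)] There are $N=\Theta(n)$ distinct, equally weighted points in the unit disc of $\R^2$, with $O(n)$-bit rational coordinates, and a nonempty open set $\X\subset\R^{2K}$, with the following property. For every $x_0\in\X$, every $\alpha\in(0,K/3]$ and every way of breaking ties,
\begin{equation}\label{eq:lower}
\frac K\alpha\,2^{2^n}\le T<\infty .
\end{equation}
Moreover, $\|x_t-x_*\|\ge c$ and $J(x_t,C_{t+1})\ge(1+c)J_*$ for all $t\le T$, where $x_*$ and $J_*$ are the limits of the centers and of the cost.
\item[(b)] There are $\Theta(n)$ weighted points in $\R^2$, with $O(n)$-bit rational coordinates and weights, on which $K$-means++ produces, with probability at least $1-2^{-n}$, an initialization for which \eqref{eq:lower} holds for every $\alpha\in(0,K/3]$.
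\end{enumerate}
\end{theorem}

Since $K\ge6$, the range of step-sizes contains $(0,2)$. We derive the theorem from three lemmas. Throughout, $\beta=\alpha M/W$, so that $\beta\le\alpha/K\le1/3$.

The first of them shows that each $h_y$ relaxes toward its field. The error is proportional to $\beta$, which is why one dataset works for all step-sizes.

\begin{lemma}\label{lm:relax}
If $x_t\in\Omega$, then $C_{t+1}$ corresponds to a configuration $\sigma_t$, we have $x_{t+1}\in\Omega$, and for every switch $y$
\begin{equation}\label{eq:relax}
\big|h_y(x_{t+1})-(1-\beta)h_y(x_t)-\beta\varphi_y(\sigma_t)\big|\le\beta/40 .
\end{equation}
\end{lemma}
\begin{proof}
For $i\ne j$ write $s=\max\{s_i,s_j\}$. We have $\|a_i-a_j\|\ge\epsilon s/3$, while centers $i$ and $j$ are within $20s/M$ of $a_i$ and $a_j$. Hence anchor $j$ is assigned to center $j$. If $y$ is in stage $j$ and $i\notin\{j-1,j\}$, comparing first coordinates gives $\|\hat y-a_i\|^2-\|\hat y-a_j\|^2\ge(\epsilon s/3)^2$. Replacing $\hat y,a_i,a_j$ by $y,x_t(i),x_t(j)$ changes the left side by $O(s^2/M)$. Hence $y$ is assigned to center $j-1$ or $j$, and $\sigma_t$ is defined.

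If cluster $i$ contains $k\le9$ switches, \eqref{eq:update} moves its center a fraction $\beta(1+k/M)\le1/2$ of the way to its centroid. By \eqref{eq:centroid}, it follows that $x_{t+1}\in\Omega$ and that the increment of $\xi_i$ is
\[
\beta\big(S_i(\sigma_t)-\xi_i+O(s_i/M)\big).
\]
By \eqref{eq:error}, the increment of $E_y$ is $O(\beta/M)$. By \eqref{eq:expand}--\eqref{eq:match}, the increment of $\Lambda_y$ is $\beta(\varphi_y(\sigma_t)-h_y(x_t)+O(1/M))$. For large $M_0$, this proves \eqref{eq:relax}.
\end{proof}

The memory of the timer consists of two coordinates of the last center,
\[
A_k(x)=\frac{M}{s_\ell^2}\langle y_k-a_\ell,\,x(\ell)-a_\ell\rangle,\qquad k=1,2 .
\]
Let $\X$ be the open set of all $x\in\Omega$ such that $A_1(x)>0$, $A_2(x)>0$, and $|h_y(x)-\varphi_y(\sigma^0)|<1/40$ for all switches $y$. It contains the point $x^\circ$ obtained from the centroids of $\sigma^0$ by adding $(y_2-a_\ell)/M^2$ to the last one. This follows from \eqref{eq:expand}--\eqref{eq:centroid} and \eqref{eq:orth}, because in $\sigma^0$ the only switch in cluster $\ell$ is $y_1$. From now on, $x_0\in\X$.

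The next lemma shows that $A_k$ records how long $y_k$ has been away from the last cluster, whatever the other timer point does.

\begin{lemma}\label{lm:memory}
For all $t$ we have $0<A_k(x_t)\le30$. If $y_k\notin C_{t+1}(\ell)$, then $A_k(x_{t+1})\le(1-\beta)A_k(x_t)$.
\end{lemma}
\begin{proof}
The upper bound holds on $\Omega$, as $\|y_k-a_\ell\|\le1.5s_\ell$. Let $C_{t+1}(\ell)$ contain $m\le2$ switches. Anchor $\ell$ has mean exactly $a_\ell$, so \eqref{eq:update} and \eqref{eq:orth} give
\[
A_k(x_{t+1})=\big(1-\beta(1+m/M)\big)A_k(x_t)+\beta\,\frac{\|y_k-a_\ell\|^2}{s_\ell^2}\,\mathbf 1\{y_k\in C_{t+1}(\ell)\}.
\]
The remaining claims follow.
\end{proof}

The last lemma shows that the run follows the schedule, and that the pauses of the timer grow geometrically.

\begin{lemma}\label{lm:follow}
Up to repetitions, $\sigma_0,\sigma_1,\dots$ is the schedule with $\sigma^0$ removed. If $r_i$ is the number of iterations that the timer spends at position $1$ in its $i$-th sweep, then $\beta r_i\ge2^i$.
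\end{lemma}
\begin{proof}
By Lemma~\ref{lm:schedule} and the definition of $\X$, $\sigma_0$ is the successor of $\sigma^0$. We argue by induction along the schedule. As long as the run follows it,
\begin{equation}\label{eq:gap}
h_{y_1}(x_t)-h_{y_2}(x_t)\ge1.9 .
\end{equation}
Indeed, this holds at $t=0$ and is preserved by \eqref{eq:relax}, since $1.99-2/40>1.9$.

\emph{Switches with nonzero field.} Suppose that $y$ is on in $\sigma_t$ and $\varphi_y(\sigma_t)\ge1/20$. Then $h_y(x_t)\ge0$, so $h_y(x_{t+1})>0$ by \eqref{eq:relax}, and $y$ stays on. Likewise, a switch that is off and has field at most $-1/20$ stays off. If a switch is off and has field at least $1/20$, the configuration cannot last forever, since \eqref{eq:relax} would give $\liminf_t h_y(x_t)\ge1/40$. The same applies to a switch that is on and has field at most $-1/20$. By Lemma~\ref{lm:schedule}, the run therefore passes from each configuration to its successor, and never leaves the last one, provided that the awaited switch behaves as scheduled.

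\emph{The first step of the timer.} In an upward sweep, $y_2$ is awaited. While $y_1$ is still off, $h_{y_1}(x_t)\le0$. Hence \eqref{eq:gap} and \eqref{eq:relax} give
\[
h_{y_2}(x_{t+1})\le-1.9(1-\beta)+\beta/40\le-1 .
\]
Symmetrically, in a downward sweep $h_{y_1}(x_{t+1})\ge1$ while $y_2$ is still on. So the awaited switch $y=y_k$ does not move early. At the first iteration $t_0$ of the sweep with the timer at position $1$, we have $\chi_yh_y(x_{t_0})\ge1$ in both cases.

\emph{The second step of the timer.} No other switch can move before $y$ does. Until then,
\[
x_{t_0+r}(\ell)=a_\ell+\lambda^re,\qquad x_{t_0+r}(\ell-1)=c_k+\nu^re',
\]
where $\|e\|,\|e'\|=O(s_\ell/M)$, $\lambda=1-\beta$ and $\nu=1-\beta(1+m/M)$. Here $m\in[2,5]$ is the number of switches in cluster $\ell-1$. Note that $\lambda^2\le\nu<\lambda$ and $\nu\ge1/2$.

Put $H(r)=\chi_yh_y(x_{t_0+r})$ and expand the squares. The constant terms cancel by \eqref{eq:tie}. The terms quadratic in $e$ and $e'$ are $O(\nu^r/M)$. Thus, with $A=A_k(x_{t_0})$ and some number $A'$,
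\[
\big|H(r)-A'\nu^r+A\lambda^r\big|\le\nu^r/4 .
\]
Since $A>0$ and $\nu<\lambda$, the value $H(r)$ cannot stay nonnegative. So $y$ eventually moves to cluster $\ell$, as scheduled. This completes the induction.

\emph{The length of the pause.} From $H(0)\ge1$ we get $A'\ge A+3/4$, and hence
\[
H(r)\ge(A+1/2)\nu^r-A\lambda^r .
\]
In the $i$-th sweep $H(r_i)\le0$. As $\log(\lambda/\nu)\le(\lambda-\nu)/\nu\le10\beta/M$, we obtain
\[
\beta r_i\ge\frac M{10}\log\Big(1+\frac1{2A}\Big).
\]
The switch awaited in sweep $i\ge2$ is the one that moved first in sweep $i-1$, and it has been in cluster $\ell-1$ ever since. Lemma~\ref{lm:memory} therefore gives $A\le30\exp(-\beta r_{i-1})$. This also holds for $i=1$, with $r_0=0$. By convexity, $\log(1+\exp(\omega)/60)\ge(1+\omega)/61$ for $\omega\ge0$. For $M\ge1220$ we conclude that $\beta r_i\ge2(1+\beta r_{i-1})$, and so $\beta r_i\ge2^i$.
\end{proof}

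It remains to choose the anchors.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The timer makes $2^n$ sweeps. For every $M\ge M_0$ and every choice of anchors, Lemma~\ref{lm:follow} thus gives $2^{2^n}/\beta\le T<\infty$ on $\X$. This implies \eqref{eq:lower}.

(a) Take $M=M_0$, and let each anchor consist of $M$ equally spaced points of mass one on a short segment. Then $N=W=\Theta(n)$.

Let $y$ be the sixth switch of stage $1$, whose move ends the schedule. By Table~\ref{tab}, its field is $0.1$ just before the move and $10.1$ after it. Hence $h_y(x_t)\le0$ for $t<T$, and \eqref{eq:relax} gives $h_y(x_T)\le1$ and $h_y(x_*)\ge10$. The function $h_y$ is $O(1)$-Lipschitz on $\Omega$, so $\|x_t-x_*\|\ge c'$ for all $t\le T$, with an absolute constant $c'>0$.

Centers always move toward their centroids, so the cost does not increase. For $t\le T$,
\[
J(x_t,C_{t+1})\ge J(x_T,C_{T+1})\ge J_*+\frac{\|x_T-x_*\|^2}{2N}.
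\]
Since $J_*=O(\sum_js_j^2/N)=O(1/N)$, part (a) follows.

(b) Take $M=2^{\kappa n}$, with $\kappa$ a large integer constant. Let anchor $i$ consist of a \emph{heavy} point $x^\circ(i)$ of mass $M-10^8$, and one point of mass $10^8$ placed so as to give the prescribed mean. (If the two coincide, merge them.) This is not circular, as $x^\circ$ depends only on the masses and means of the anchors. The second point is within $21\cdot10^{-8}s_i$ of $a_i$, as required.

The heavy points are at least $\epsilon s_\ell$ apart. All other points have total mass $O(n)$ and lie in the unit disc. So, as long as $K$-means++ has drawn only heavy points, its next draw fails to be a new heavy point with probability $O(n/(Ms_\ell^2))$. Summing over the $K$ draws gives at most $2^{-n}$ for large $\kappa$. Outside this event, the initialization is $x^\circ\in\X$ up to the order of the centers.
\end{proof}

\begin{remark}
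Data and centers stay in the unit disc, so the run is unchanged if the squared loss is replaced by the Huber loss with parameter $\delta\ge2$. By scaling, \eqref{eq:lower} holds for Huber clustering with any $\delta>0$.
\end{remark}

\begin{remark}
At the end of the last pause the gradient has norm $O(\exp(-2^{2^n}))$, although the centers are far from their limit. Thus the theorem is consistent with $1/t$ rates for stationarity. Like the theorem of \cite{abjk}, it concerns exact arithmetic. It tolerates perturbations of the initialization, but it uses the exact equalities \eqref{eq:tie} and \eqref{eq:orth} in the data, and we claim nothing for perturbed data.
\end{remark}

\section{Fixed point analysis}\label{sec:fixed}

In the construction, almost all of the time is spent near fixed points that the run eventually leaves. We now ask how long such visits can last in general. In this section, ties are broken in favor of the smallest index.

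\subsection{Case study: The $K$-means cost}

\begin{theorem}\label{thm:upper}
For every finite weighted set $\D\subset\R^d$, every $x_0$ and every $\alpha\in(0,2)$, gradient $K$-means has $T<\infty$. If the points, the weights, $x_0$ and $\alpha$ are rational, with $B$ bits in total, then $T\le2^{2^{\mathrm{poly}(B)}}$.
\end{theorem}

The instances of Theorem~\ref{thm:lower}, with $x_0=x^\circ$ and $\alpha=1$, have $B=O(n^2)$. Hence the worst-case settling time is $2^{2^{B^{\Theta(1)}}}$.

Write $J_C=\min_xJ(x,C)$. Choose $\gamma\in(0,1)$ no larger than $\alpha(2-\alpha)$, and no larger than any nonzero quantity of the following three kinds: the gap between the weights of two subsets of $\D$, the distance between the centroids of two nonempty subsets, and the gap between two values $J_C$. For rational input we can take $\gamma\ge2^{-\mathrm{poly}(B)}$.

Let $\mu_t(i)$ be the weight of $C_{t+1}(i)$. Call iteration $t$ \emph{quiet} if every center $x_t(i)$ with $\mu_t(i)>0$ is within $\gamma/3$ of the centroid of $C_{t+1}(i)$. The first lemma reduces the problem to the dynamics around a single point.

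\begin{lemma}\label{lm:quiet}
At most $18J(x_0,C_1)/\gamma^5$ iterations are not quiet. For every interval of quiet iterations there are points $z_i$ such that, throughout the interval, cluster $i$ is empty or has centroid $z_i$. With $w_t(i)=\|x_t(i)-z_i\|^2$, consecutive iterations of the interval satisfy
\begin{equation}\label{eq:mw}
w_{t+1}(i)=(1-\alpha\mu_t(i))^2w_t(i),\qquad\langle\mu_{t+1}-\mu_t,\,w_{t+1}\rangle\le0 .
\end{equation}
\end{lemma}
\begin{proof}
Updating a center at distance $r$ from the centroid of a cluster of weight $\mu$ lowers the cost by $\alpha\mu^2(2-\alpha\mu)r^2/2$. Reassignment does not raise the cost. So an iteration that is not quiet lowers it by at least $\gamma^5/18$.

In a quiet interval, a center that is updated toward a centroid $z_i$ stays within $\gamma/3$ of $z_i$, and it does not move while its cluster is empty. Its next centroid is thus within $2\gamma/3$ of $z_i$, and so equals $z_i$. If cluster $i$ is empty throughout, let $z_i$ be the position of its center. This gives the first relation in \eqref{eq:mw}, and $w_t(i)\le\gamma^2/9$.

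For a clustering $C$ used in the interval, with weight vector $\mu$, we have $J(x_t,C)=J_C+\frac12\langle\mu,w_t\rangle$. The last term lies in $[0,\gamma)$, and each such $C$ is optimal for some $x_t$ of the interval. Hence all these clusterings have the same $J_C$. The optimality of $C_{t+2}$ for $x_{t+1}$ now gives the second relation.
\end{proof}

Call a subinterval of a quiet interval a \emph{block} if, for each $i$, either $w_t(i)=0$ throughout, or $w_t(i)>0$ and $\mu_t(i)$ is constant throughout. The next lemma bounds the number of blocks. Its potential is an analogue of the Rayleigh quotient in the power method.

\begin{lemma}\label{lm:blocks}
Let $\eta=\gamma^3/(20K)$. Every quiet interval, finite or infinite, can be split into at most $(K+1)(2/\eta+2)^K$ blocks.
\end{lemma}
\begin{proof}
A value $w_t(i)$ that becomes zero stays zero. So we first split the interval into at most $K+1$ parts on which the set of zero coordinates is fixed.

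Consider an interval within one part, and a set $I$ of nonzero coordinates such that every index outside $I$ satisfies the block condition there. We show by induction on $|I|$ that $(2/\eta+2)^{|I|}$ blocks suffice. The case $I=\emptyset$ is trivial.

Restrict all vectors to $I$. The relations \eqref{eq:mw} remain true. Let $\pi_t$ be $w_t$ normalized to have sum one, and put
\[
\bar\mu_t=\langle\mu_t,\pi_t\rangle\in[0,1],\qquad D_t=\langle\mu_t,\pi_t-\pi_{t+1}\rangle .
\]
By \eqref{eq:mw}, $\bar\mu_t-\bar\mu_{t+1}\ge D_t$. Write $\mu_i,\pi_i$ for the entries at time $t$, and let $\rho_i=(1-\alpha\mu_i)^2$ and $Z=\sum_i\pi_i\rho_i\in(0,1]$. Then
\[
D_t=\frac1Z\sum_{i<j}\pi_i\pi_j(\mu_i-\mu_j)(\rho_j-\rho_i),\qquad
\pi_{t+1}(i)-\pi_t(i)=\frac1Z\sum_j\pi_i\pi_j(\rho_i-\rho_j).
\]
For $i\ne j$ we have $\rho_j-\rho_i=(\mu_i-\mu_j)\,\alpha(2-\alpha(\mu_i+\mu_j))$. Here $\alpha(2-\alpha(\mu_i+\mu_j))\ge\gamma$, because $\mu_i+\mu_j\le1$. Also, $|\mu_i-\mu_j|$ is zero or at least $\gamma$. Consequently,
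\begin{equation}\label{eq:var}
\sum_i\pi_t(i)(\mu_t(i)-\bar\mu_t)^2\le D_t/\gamma,\qquad|\pi_{t+1}(i)-\pi_t(i)|\le D_t/\gamma .
\end{equation}

In particular, $\bar\mu_t$ is nonincreasing. Split the interval into at most $1/\eta+1$ pieces according to the value of $\lfloor\bar\mu_t/\eta\rfloor$. From each piece remove its last iteration, if there is one, and make it a block by itself. On the rest of the piece, $\sum_tD_t\le\eta$.

Choose $i\in I$ with $\pi_t(i)\ge1/K$ at the start of the piece. By \eqref{eq:var}, $\pi_t(i)\ge1/(2K)$ throughout, and so $(\mu_t(i)-\bar\mu_t)^2\le2K\eta/\gamma<\gamma^2/9$. As $\bar\mu_t$ varies by less than $\gamma/3$, the weight $\mu_t(i)$ varies by less than $\gamma$. It is therefore constant, and the induction hypothesis applies with $I\setminus\{i\}$.
\end{proof}

Finally, a block that lasts long enough lasts forever.

\begin{lemma}\label{lm:long}
If a block is infinite, then $T<\infty$. For rational input there is $G=2^{\mathrm{poly}(B)}$ such that, if a block starts at $t_0$ and has more than $G(t_0+1)$ iterations, then $T\le t_0+G(t_0+1)$.
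\end{lemma}
\begin{proof}
On the block, $x_{t_0+r}(i)=z_i+\lambda_i^re_i$. Here $\lambda_i=1-\alpha\mu_{t_0}(i)\ne0$ if $e_i\ne0$, and we set $\lambda_i=1$ otherwise. At most one index $k$ has $\lambda_k<0$, since this requires weight above $1/2$. For all $r\ge0$, define $x_r^+$ and $x_r^-$ by the same formula, with $\lambda_k^r$ replaced by $\pm|\lambda_k|^r$. On the block, the iterates are $x_r^+$ for even $r$ and $x_r^-$ for odd $r$.

Each difference $\|x_r^\pm(i)-y\|^2-\|x_r^\pm(j)-y\|^2$ is a linear combination of at most five exponentials in $r$ with distinct positive bases. From some $r_0$ on, each therefore has a constant sign, possibly zero. So for $r\ge r_0$ the centers $x_r^\pm$ induce fixed clusterings $C^\pm$.

For rational input, $x_{t_0}$ has $\mathrm{poly}(B)(t_0+1)$ bits, since the coefficients of all updates have a common denominator of $\mathrm{poly}(B)$ bits. The coefficients of the exponentials obey a bound of the same form, and distinct bases differ by a factor of at least $1+2^{-\mathrm{poly}(B)}$. The leading term thus dominates after $2^{\mathrm{poly}(B)}(t_0+1)$ iterations. We choose $G$ so that $r_0+2\le G(t_0+1)$.

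Under either hypothesis of the lemma, both $C^+$ and $C^-$ are used in the block. We claim that they are equal. This is clear if no $\lambda_k$ is negative. Otherwise, $x_{r_0}^+$ and $x_{r_0}^-$ differ only in center $k$, and
\[
\|x_{r_0}^-(k)-y\|^2-\|x_{r_0}^+(k)-y\|^2=4|\lambda_k|^{r_0}\langle y-z_k,e_k\rangle .
\]
So $\langle y-z_k,e_k\rangle$ is positive on $C^+(k)\setminus C^-(k)$ and negative on $C^-(k)\setminus C^+(k)$. Its weighted sum over either cluster is zero, because both have centroid $z_k$. Hence both set differences are empty, and $C^+=C^-$.

The update with this clustering maps $(z_i+\lambda_i^re_i)_i$ to $(z_i+\lambda_i^{r+1}e_i)_i$. By induction, the run uses $C^+$ in every iteration from $t_0+r_0$ on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lm:quiet} and~\ref{lm:blocks}, the iterations split into a finite number $Q$ of intervals, each a block or a single iteration. The last one is an infinite block, so $T<\infty$. For rational input, $Q\le2^{\mathrm{poly}(B)}$. Each interval before the first block that is long in the sense of Lemma~\ref{lm:long} multiplies $t+1$ by at most $G+1$. Hence $T\le(G+1)^Q\le2^{2^{\mathrm{poly}(B)}}$.
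\end{proof}

\subsection{Case study: The Huber loss}

The Huber loss at distance $r$ is $r^2/2$ for $r\le\delta$ and $\delta r-\delta^2/2$ otherwise. The following example shows that Theorem~\ref{thm:upper} does not extend to the whole class of \cite{abjk}.

\begin{lemma}\label{lm:huber}
Let $\D$ consist of the eight points $(\pm1,0,0)$, $(0,\pm1,0)$, $(\pm1,\pm1,0)$, with equal weights, and let $\delta=1/100$ and $K=4$. The Huber cost satisfies the assumptions of \cite[Theorem~1]{abjk} with $L=0.15$. For $\alpha=12<2/L$, there is an initialization with $T=\infty$.
\end{lemma}
\begin{proof}
By the appendix of \cite{abjk}, only the value of $L$ needs checking. The gradient of the loss is $1$-Lipschitz, and its derivative has norm $\delta/r$ at distance $r>\delta$. At most one data point is closer than $1/2$ to any given point. So for every $C$ the convex function $J(\cdot,C)$ has an $L$-Lipschitz gradient, as $1/8+2\delta<L$. This implies $(1/L)$-co-coercivity.

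Start the first two centers at $(\pm1,0,\delta)$ and the other two at $(0,\pm1,\delta)$. By symmetry, they keep the form $(\pm1,0,\zeta_t)$ and $(0,\pm1,\zeta_t')$. The four corners go to the first pair if $|\zeta_t|\le|\zeta_t'|$, and to the second pair otherwise. The pair without the corners multiplies its height by $-1/2$. The pair with the corners multiplies its height $\zeta$ by $-1/2-3\delta/\sqrt{1+\zeta^2}$. The heights thus remain nonzero and at most $\delta$ in absolute value. The ratio of the owner's absolute height to the other pair's grows by a factor of at least $1.05$ per iteration, so the corners change owner infinitely often.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the $K$-means cost, the convergence theorem of \cite{abjk} can be strengthened to a bound on the time of the last reassignment, and the best such bound is doubly exponential. The lower bound holds for unweighted points in the plane, and no admissible fixed step-size avoids it. Replacing the centroid update by a gradient step therefore costs a full exponential in the worst case. We leave open whether the lower bound holds on the line, and whether it survives when each step is normalized by the weight of its cluster, as in \cite{ding}.

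\appendix

\begin{proof}[Proof of Lemma~\ref{lm:schedule}]
The fields of a stage depend only on its own position and those of its two neighbors. We regard $V_0$ as a relay frozen at position $2$. For doublers and relays we compute with $\epsilon=0$ and find a margin of $1/15$. Restoring $\epsilon$ changes the field of a doubler by at most $18\epsilon$, and that of a relay by at most $\epsilon(72+6\epsilon+1/2)$. Both are below $1/60$, so a margin of $1/20$ remains. Write $\bar p=\min\{p,6-p\}$.

\begin{table}[h]
\centering
\caption{Local states on the schedule, for a doubler (left) and a relay (right).}
\label{tab}
\begin{tabular}{l|c|c|c}
$(q,p,q')$ & $F^+$ & $F^-$ & next $p$\\\hline
$(2,0,0)$ & $24$ & $24$ & 1\\
$(2,1,0)$ & $34$ & $30$ & 2\\
$(2,2,q')$, $q'\le2$ & $44+q'/6$ & $36-q'/6$ & 2\\
$(2,2,3)$ & $44.5$ & $35.5$ & 3\\
$(2,3,3)$ & $54.5$ & $41.5$ & 4\\
$(2,4,3)$ & $60.5$ & $51.5$ & 5\\
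$(2,5,q')$, $q'\ge1$ & $66+q'/6$ & $62-q'/6$ & 5\\
$(2,5,0)$ & $66$ & $62$ & 6\\
$(2,6,0)$ & $72$ & $72$ & 6\\
$(3,6,0)$ & $84$ & $84$ & 6
\end{tabular}
\qquad
\begin{tabular}{l|c|c}
$(\bar p,q,w)$ & $F$ & next $q$\\\hline
$(0,0,0)$, $(1,0,0)$ & $0$, $6$ & 0\\
$(2,0,0)$ & $12$ & 1\\
$(2,1,0)$ & $14$ & 2\\
$(2,2,w)$, $w<\bar w$ & $16+w$ & 2\\
$(2,2,\bar w)$ & $16+\bar w$ & 3\\
$(2,3,\bar w)$, $(3,3,\bar w)$ & $18+\bar w$, $24+\bar w$ & 3\\
$(1,3,\bar w)$ & $12+\bar w$ & 2\\
$(1,2,\bar w)$ & $10+\bar w$ & 1\\
$(1,1,w)$, $w>0$ & $8+w$ & 1\\
$(1,1,0)$ & $8$ & 0
\end{tabular}
\end{table}

\emph{Doublers.} Let the doubler be at position $p$, the preceding relay at $q$ and the following relay at $q'$. By \eqref{eq:field}, its $k$-th switch has field $F^+-\theta_k$ for $k\le3$ and $F^--\theta_k$ for $k\ge4$, where
\[
F^\pm=12q+8p\pm(2\bar p+q'/6).
\]
The left part of Table~\ref{tab} lists all triples with $q\ge2$ that occur under Definition~\ref{def:schedule}, together with the position of the doubler in the successor configuration. Compare $F^+$ with $22.1,\,33,\,44.4$ and $F^-$ with $39.6,\,51,\,61.9$. In each row, the positive fields are exactly those of the switches that are on in the successor, and all fields have absolute value at least $1/15$.

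The triples with $q\le1$, and their next positions, are the images of these under $(q,p,q')\mapsto(3-q,6-p,q')$. This map replaces $F^\pm$ by $84-F^\mp$. Since $\theta_{7-k}=84-\theta_k$, the claim holds for them too.

\emph{Relays.} Let the relay be at position $q$, the preceding doubler at $p$ and the following stage at $p'$. Put $w=p'/3$ if that stage is a doubler, and $w=p'/6$ if it is the timer. Then $w$ runs from $0$ to $\bar w$ in increments of at least $1/6$. The fields are $F-\theta_k$, where $F=6\bar p+2q+w$. The right part of Table~\ref{tab} lists all triples that occur. Comparing $F$ with $8.1,\,12.1,\,15.9+\bar w$ gives the claim with margin $1/15$, for both values of $\bar w$.

\emph{The timer.} Let the last relay be at position $q$. For the actual value of $\epsilon$,
\[
\varphi_{y_1}=6(1+\epsilon)(q-1)-4(1-\sigma_{y_1}),\qquad
\varphi_{y_2}=6(1-\epsilon)(q-2)+4\sigma_{y_2}.
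\]
The pair formed by $q$ and the position of the timer cycles through
\[
(0,0),\ (1,0),\ (2,0),\ (2,1),\ (2,2),\ (3,2),\ (2,2),\ (1,2),\ (1,1),\ (1,0).
\]
We have $\varphi_{y_2}=0$ at $(2,0)$ and $(2,1)$, and $\varphi_{y_1}=0$ at $(1,2)$ and $(1,1)$. These are the stated exceptions. All other values have the required sign and absolute value above $1$. Finally, $\sigma_{y_1}\ge\sigma_{y_2}$ on the schedule, so
\[
\varphi_{y_1}-\varphi_{y_2}=2+6\epsilon(2q-3)+4(\sigma_{y_1}-\sigma_{y_2})\ge1.99 .\qedhere
\]
\end{proof}

\end{document}
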